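# Bounding the Regret of Entropy Search via One Exponential Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that questions its users before acting loses reward through the context it fails to gather and through the model it has yet to learn. Truong et al. [2025] state that entropy search, with an entropy gap of order $t^{-\alpha}$, has regret at most $\sqrt{2T\mathbb H(\theta^*)}+\mathcal O(T^{1-\alpha/2})$. We give a short proof. Its core is one application of Hoeffding's lemma and one of Jensen's inequality, with no information ratio, mutual information or chain rule. The implied constant depends on the problem, and we show that it must. In particular, their companion claim, that exact search has regret at most $\sqrt{2T\mathbb H(\theta^*)}$ at every horizon, is false. We prove that claim for all large horizons. At every horizon we prove a corrected bound that is optimal within a factor $2+o(1)$ as the number of actions grows.

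## 1 Introduction

Users rarely tell a decision maker everything it needs to know. Entropy search [Truong et al., 2025] responds by asking the questions that most reduce uncertainty about the outcome, and then acting by posterior sampling. Write $H=\mathbb H(\theta^*)$ for the entropy of the prior and $R_T$ for the Bayesian regret after $T$ users. The general regret theorem of that paper (Theorem 3.7) states that

$$R_T\le\sqrt{2TH}+\mathcal O(T^{1-\alpha/2})\tag{1}$$

when the expected entropy gap left by the questions is $\mathcal O(t^{-\alpha})$. Its companion for exact search (Theorem 3.6) states that

$$R_T\le\sqrt{2TH}.\tag{2}$$

Both are derived through five lemmas in the information-ratio framework [Russo and Van Roy, 2016, Neu et al., 2022]. Proofs in this framework compare each round's regret with a mutual information and then add up the information gained. We ask: *Can the regret be bounded without measuring information gain at all?* It can, because the cost of not knowing the model is the expected value of one member of a family of martingales, selected by $\theta^*$. Our contributions are as follows:

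- We prove (1) from one short exponential-moment lemma and Pinsker's inequality. The only case left out is $H=0$ with $\alpha\ge2$, where (1) is false.
- We show that (2) cannot be proved as stated: on an instance with 64 actions, every agent violates it. We prove it for all large $T$, and for all $T$ if there are at most four actions or the correct action is revealed after each round.
- For $N$ actions, we show that (2) holds at every horizon once the constant $2$ is replaced by $(N-2)/\log(N-1)$. This order of growth is necessary.

## 2 Background

We work in the Bayesian model of Truong et al. [2025], with natural logarithms. There are $N\ge2$ actions. The parameter $\theta^*$ has a prior $q$ with countable support. We assume $H=\mathbb E[-\log q(\theta^*)]<\infty$, since otherwise (1) and (2) are vacuous.

User $t$ has a hidden context $X_t$ and a hidden one-hot outcome vector $Y_t\in\{0,1\}^N$. The agent's questions reveal a part $X_{t,S_t}$ of the context. Let $\mathcal G_t$ be the $\sigma$-field of everything the agent has seen and done by the end of this questioning. The expected rewards under the full and the gathered context are

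$$P_t(a)=r_t(\theta^*,a,X_t)=\mathbb E[Y_{t,a}\mid\mathcal G_t,\theta^*,X_t],$$

$$p_t^\theta(a)=r_t(\theta,a,X_{t,S_t})=\mathbb E[Y_{t,a}\mid\mathcal G_t,\theta^*=\theta].$$

Let $b_t(\theta)$ maximize $p_t^\theta$, with ties broken by a fixed rule. Using fresh randomness, the agent draws $\theta_t$ from the posterior of $\theta^*$ given $\mathcal G_t$. It plays $A_t=b_t(\theta_t)$ and observes $Y_{t,A_t}$. Put $B_t=b_t(\theta^*)$. By construction,

> **(PS)** Given $\mathcal G_t$, the action $A_t$ is independent of $(\theta^*,X_t,Y_t)$ and has the same law $\pi_t$ as $B_t$.

The original proofs also rest on this property. When the answers themselves carry information about $\theta^*$, the posterior must include their likelihood, which the update formula displayed by Truong et al. omits.

The regret and the expected entropy gap are

$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_aP_t(a)-P_t(A_t)\Big],$$

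$$e_t=\mathbb E[\epsilon_t]=\mathbb H(Y_t\mid\mathcal G_t,\theta^*)-\mathbb H(Y_t\mid\mathcal G_t,\theta^*,X_t).$$

As in the original analysis, *exact* search means $e_t=0$ and *approximate* search means $e_t=\mathcal O(t^{-\alpha})$. We use nothing else about the questions. Asymptotic notation in $T$ refers to a fixed problem and a fixed questioning rule. Appendix 6 lists the symbols.

## 3 Regret of Entropy Search

We compare the agent with one that has the same answers but knows $\theta^*$, and therefore plays $B_t$. Define

$$\delta_t=\mathbb E[Y_{t,B_t}-Y_{t,A_t}],\qquad E_T=\sum_{t=1}^T\sqrt{e_t/2}.$$

We first account for the missing context and then bound the $\delta_t$.

### 3.1 Cost of Missing Context

**Lemma 3.1** (Regret Decomposition)**.** $R_T\le\sum_{t=1}^T\delta_t+E_T$.

This is Pinsker's inequality, which Truong et al. use for the same purpose. Appendix 7.1 gives the details.

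### 3.2 Convergence Analysis

**Lemma 3.2** (Square-Summable Learning Cost)**.** $\sum_{t=1}^\infty\delta_t^2\le NH/2$.

To prove this, we let each $\theta$ bet on success whenever the agent happens to play $b_t(\theta)$. Each bettor's expected wealth stays at most one, so the bettor $\theta^*$ has expected log-wealth at most $H$. On the other hand, that log-wealth gains at least $2\delta_t^2/N$ in expectation in round $t$. The calculation is in Appendix 7.2.

**Theorem 3.3** (Regret)**.** *There is a finite $m$, independent of $T$, such that for every $T$,*

$$R_T\le\min\Big\{\sqrt{NTH/2},\ \sqrt{TH}+m\Big\}+E_T.\tag{3}$$

*Consequently:*

*(a) Approximate search satisfies (1) for every $\alpha<2$, and for every $\alpha$ if $H>0$. In particular, $\alpha=1$ gives $R_T=\mathcal O(\sqrt T)$.*

*(b) Exact search satisfies (2) for all sufficiently large $T$, and for all $T$ if $N\le4$.*

The proof is in Appendix 7.3, which also gives an explicit constant in (1) for $0<\alpha\le1$.

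The next result is not needed for Theorem 3.3. It says what can replace (2) at every horizon.

**Theorem 3.4** (Regret at Every Horizon)**.** *Let $C_2=1$ and $C_N=(N-2)/\log(N-1)$ for $N\ge3$. For every $T$,*

$$R_T\le\sqrt{C_NTH}+E_T.$$

*If the agent observes all of $Y_t$ after acting, then $C_N$ can be replaced by $1/2$.*

Both parts come from changing the bets in Lemma 3.2; see Appendix 7.4.

## 4 Examples

Two examples show why Theorem 3.3 needs its qualifications.

### 4.1 One Unknown Correct Action

Let $\theta^*$ be uniform on the $N$ actions, and let action $\theta^*$ be correct for every user. Take the context to be constant. Then search is exact and $H=\log N$.

Consider any agent and fix its internal randomness. Until its first success it plays a fixed sequence of actions. It can succeed in round $t$ only if $\theta^*$ is among the first $t$ entries of that sequence, which has probability at most $t/N$. Hence

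$$R_N\ge\sum_{t=1}^N\Big(1-\frac tN\Big)=\frac{N-1}{2}.$$

This has three consequences.

1. **Inequality (2) is false.** For $N=T=64$ we have $R_T\ge31.5$, while $\sqrt{2TH}<23.1$.
2. **The constant in (1) cannot be universal.** For fixed $\alpha>0$, taking $T=N$ forces it to be $\Omega(N^{\alpha/2})$.
3. **Theorem 3.4 is optimal within a factor $2+o(1)$.** At $T=N$ its bound is $(1+o(1))N$.

The error in the original argument lies in the proof of its Lemma 3.5, which applies $\log(1+p(e^u-1))\le p(u+u^2/2)$ with $u>0$. That inequality is valid for $u\le0$, the sign that arises for losses in Neu et al. [2022]. For each $u>0$ it fails at small $p$, because $e^u-1>u+u^2/2$.

### 4.2 A Known Model

Let $H=0$, $N=2$ and $\alpha\ge2$. Take $X_t=\pm t^{-\alpha/2}$ with independent fair signs, and let $P_t=\big(\frac{1+X_t}2,\frac{1-X_t}2\big)$. Suppose that $X_t$ is never gathered. Bounding KL divergence by $\chi^2$ divergence gives $e_t\le t^{-\alpha}$. However, $R_T=\frac12\sum_{t\le T}t^{-\alpha/2}$, which is not $\mathcal O(T^{1-\alpha/2})$. So (1) fails in the case excluded from Theorem 3.3(a).

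## 5 Conclusion, Limitations, and Future Work

One exponential moment controls the cost of learning in entropy search, and Pinsker's inequality controls the cost of missing context. Together they prove (1) and repair (2). Like the original analysis, ours assumes exact posterior sampling and takes the decay of the entropy gap as a hypothesis. Also, the constant $m$ in (3) comes from the tail of a convergent series and is not explicit. Deriving a decay rate for the gap of a trained question policy is a natural next step.

## 6 Notation

| Symbol | Meaning |
|---|---|
| $N,\ q,\ H$ | Number of actions, prior, and entropy of the prior |
| $\mathcal G_t$ | What the agent knows just before drawing $\theta_t$ |
| $b_t(\theta)$ | Best action under $\theta$ given the gathered context |
| $A_t,\ B_t$ | The actions $b_t(\theta_t)$ and $b_t(\theta^*)$ |
| $\pi_t$ | Common law of $A_t$ and $B_t$ given $\mathcal G_t$ |
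| $P_t,\ p_t^{\theta^*},\ \bar p_t$ | Mean of $Y_t$ given $(\mathcal G_t,\theta^*,X_t)$, given $(\mathcal G_t,\theta^*)$, and given $\mathcal G_t$ |
| $\delta_t$ | $\mathbb E[Y_{t,B_t}-Y_{t,A_t}]$ |
| $e_t,\ E_T$ | Expected entropy gap, and $\sum_{t\le T}\sqrt{e_t/2}$ |

## 7 Theoretical Results

Besides Jensen and Cauchy–Schwarz, Theorem 3.3 uses two textbook inequalities.

- **Pinsker's inequality.** Probability vectors $P,p$ satisfy $\max_a|P(a)-p(a)|\le\sqrt{D_{KL}(P\|p)/2}$.
- **Hoeffding's lemma** [Hoeffding, 1963]. If $Y$ is Bernoulli with mean $p$, then $\mathbb Ee^{u(Y-p)}\le e^{u^2/8}$ for all real $u$.

### 7.1 Regret Decomposition

*Proof of Lemma 3.1.* Write $p_t=p_t^{\theta^*}$. Since $\mathbb EY_{t,A_t}=\mathbb EP_t(A_t)$ and $\mathbb EY_{t,B_t}=\mathbb E\max_ap_t(a)$, the expected regret of round $t$ equals

$$\delta_t+\mathbb E\Big[\max_aP_t(a)-\max_ap_t(a)\Big]\le\delta_t+\sqrt{\mathbb ED_{KL}(P_t\|p_t)/2},$$

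where the bound is by Pinsker and Jensen. Because $p_t=\mathbb E[P_t\mid\mathcal G_t,\theta^*]$ and $Y_t$ is one-hot,

$$\mathbb ED_{KL}(P_t\|p_t)=\mathbb E\sum_aP_t(a)\log P_t(a)-\mathbb E\sum_ap_t(a)\log p_t(a)=e_t.$$

Sum over $t$. □

### 7.2 Square-Summable Learning Cost

*Proof of Lemma 3.2.* Fix $T$. Put $\bar p_t=\mathbb E[Y_t\mid\mathcal G_t]$ and $\lambda_t=4\delta_t/N$, a deterministic number. Define

$$Z_t=Y_{t,A_t}-\bar p_t(A_t),\qquad w_t(\theta)=\frac{\mathbf 1\{A_t=b_t(\theta)\}}{\pi_t(A_t)},$$

$$M(\theta)=\prod_{t=1}^T\exp\Big(\lambda_tw_t(\theta)Z_t-\frac{\lambda_t^2w_t(\theta)^2}{8}\Big).$$

First fix $\theta$ and condition on $(\mathcal G_t,A_t)$. This determines $w_t(\theta)$ and the first $t-1$ factors of $M(\theta)$, and by (PS) it leaves $Z_t$ a centered Bernoulli variable. By Hoeffding's lemma the $t$th factor has conditional mean at most one. Hence $\mathbb EM(\theta)\le1$, and

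$$\mathbb E\big[q(\theta^*)M(\theta^*)\big]\le\mathbb E\sum_\theta q(\theta)M(\theta)\le1.\tag{4}$$

Next take $\theta=\theta^*$ and average over $A_t$ with $(\mathcal G_t,\theta^*,Y_t)$ held fixed. By (PS), $\pi_t(B_t)>0$ almost surely, and

$$\mathbb E[w_t(\theta^*)Z_t]=\mathbb E[Y_{t,B_t}-\bar p_t(B_t)]=\delta_t,\qquad\mathbb E[w_t(\theta^*)^2]=\mathbb E\frac1{\pi_t(B_t)}\le N.\tag{5}$$

The first identity uses $\mathbb E\bar p_t(B_t)=\mathbb E\bar p_t(A_t)=\mathbb EY_{t,A_t}$. The last inequality holds because $B_t$ has conditional law $\pi_t$.

Jensen's inequality applied to (4), followed by (5), gives

$$0\ge\mathbb E\log\big(q(\theta^*)M(\theta^*)\big)\ge-H+\sum_{t=1}^T\Big(\lambda_t\delta_t-\frac{N\lambda_t^2}8\Big)=-H+\frac2N\sum_{t=1}^T\delta_t^2.$$

Let $T\to\infty$. □

### 7.3 Regret

*Proof of Theorem 3.3.* By Lemma 3.2 there is an $m$ with $\sum_{t>m}\delta_t^2\le H$; if $H=0$, take $m=0$. Apply Cauchy–Schwarz either to all the terms or to those with $t>m$, bounding the others by $\delta_t\le1$. This gives

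$$\sum_{t=1}^T\delta_t\le\min\Big\{\sqrt{NTH/2},\ \sqrt{TH}+m\Big\},$$

and Lemma 3.1 yields (3).

(a) If $\alpha<2$, then $m+E_T=\mathcal O(T^{1-\alpha/2})$, which proves (1). If $\alpha\ge2$ and $H>0$, then $m+E_T=\mathcal O(\log T)$ is eventually below $(\sqrt2-1)\sqrt{TH}$. So for large $T$, (1) holds with no remainder term.

(b) Here $E_T=0$. The first bound in (3) gives (2) for every $T$ if $N\le4$ or $H=0$. If $H>0$, the second gives (2) as soon as $(\sqrt2-1)\sqrt{TH}\ge m$. □

**Discussion.** For $0<\alpha\le1$ and $e_t\le ct^{-\alpha}$, the constant in (1) can be taken to be $(NH/2)^{\alpha/2}+\sqrt{2c}$. Indeed, $E_T\le\sqrt{2c}\,T^{1-\alpha/2}$ and

$$\sum_{t=1}^T\delta_t\le\min\big\{T,\sqrt{NTH/2}\big\}\le T^{1-\alpha}(NTH/2)^{\alpha/2}.$$

On the example of Section 4.1, this constant matches the lower bound $\Omega(N^{\alpha/2})$ up to a logarithmic factor.

### 7.4 Regret at Every Horizon

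We use the Kearns–Saul inequality [Kearns and Saul, 1998; Berend and Kontorovich, 2013, Theorem 4 of the arXiv version]. If $Y$ is Bernoulli with mean $p$, then for all real $u$,

$$\mathbb Ee^{u(Y-p)}\le e^{L(p)u^2/4},\qquad L(p)=\frac{1-2p}{\log((1-p)/p)}=\int_0^1p^{1-s}(1-p)^s\,ds.$$

The integral defines $L$ at $p\in\{0,\frac12,1\}$.

*Proof of Theorem 3.4.* In the definition of $M(\theta)$, replace the coefficient $1/8$ by $L(\bar p_t(A_t))/4$ and take $\lambda_t=2\delta_t/C_N$. Then (4) holds by the Kearns–Saul inequality. Since $\sum_a\bar p_t(a)=1$, Hölder's inequality gives $\sum_a\bar p_t(a)^{1-s}(1-\bar p_t(a))^s\le(N-1)^s$. The second estimate in (5) therefore becomes

$$\mathbb E\big[w_t(\theta^*)^2L(\bar p_t(A_t))\big]=\mathbb E\frac{L(\bar p_t(B_t))}{\pi_t(B_t)}\le\mathbb E\sum_aL(\bar p_t(a))\le\int_0^1(N-1)^s\,ds=C_N.$$

The Jensen step now reads $H\ge\sum_{t\le T}(\lambda_t\delta_t-C_N\lambda_t^2/4)=\sum_{t\le T}\delta_t^2/C_N$. Cauchy–Schwarz and Lemma 3.1 give the first claim.

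If all of $Y_t$ is observed, then $Y_t$ is $\mathcal G_{t+1}$-measurable and no importance weights are needed. Take

$$M(\theta)=\prod_{t=1}^T\exp\Big(4\delta_t\big(Y_{t,b_t(\theta)}-\bar p_t(b_t(\theta))\big)-2\delta_t^2\Big).$$

Hoeffding's lemma, applied given $\mathcal G_t$, yields (4). At $\theta=\theta^*$ the $t$th exponent has mean $2\delta_t^2$, so Jensen gives $\sum_{t\le T}\delta_t^2\le H/2$. Conclude as before. □

## 8 Other Related Works

Our proof draws on the analysis of Thompson sampling and on exponential-moment methods. We describe each and then say what is added here.

### 8.1 Contextual Bandits

Russo and Van Roy [2016] introduced the information ratio. Neu et al. [2022] carried it to contextual bandits, building on the decoupling argument of Zhang [2022]. The shortest earlier route we know to a bound of this kind is that of Gouverneur et al. [2023]. Their Corollary 1 is the bound $\sqrt{NTH/2}$ for fully observed contexts, so that part of (3) is not new. They bound the information ratio by combining Russo and Van Roy's argument with the Donsker–Varadhan inequality, and then sum by the chain rule. Jose and Moothedath [2024] apply information-theoretic methods to noisy contexts. The fact that a fixed prior allows $o(\sqrt T)$ Bayesian regret is known for finite-armed bandits [Lattimore and Szepesvári, 2020, Chapter 35].

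### 8.2 One-Hot Rewards

Erez et al. [2024] show that, for large hypothesis classes, one-hot rewards do not remove the factor $\sqrt N$ from the minimax regret, up to logarithms. They also stress the asymmetry between sparse rewards and sparse losses. Section 4.1 uses the familiar needle-in-a-haystack instance to exhibit this obstruction against (2).

### 8.3 Combining Ideas

The weights $w_t$ are the importance weights of Auer et al. [2002]. Such weights enter Bayesian regret analysis in Zimmert and Lattimore [2019] and Neu et al. [2022], in both cases to bound a one-round information ratio. Averaging exponential moments over a prior and applying Jensen's inequality is the standard device behind maximal and PAC-Bayesian inequalities [Seldin et al., 2012]. It is dual to information-theoretic bounds on selection bias [Russo and Zou, 2016].

What we add is the choice of martingales. Centering rewards at the agent's own forecast makes (4) hold for every $\theta$, and posterior sampling supplies both moments in (5). This one calculation replaces the information-ratio bound and the summation of information gains. We have not found this proof, or the constant $C_N$, in earlier work.
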